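# Private learning via low dimensional structures without public data

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Pinto, Sanyal and Yang study differentially private learning of halfspaces with margin $\gamma$ when the data covariance has mass at most $\eta$ outside its top $k$ directions. Their learner finds these directions using public unlabelled data. We show that the labelled sample complexity of this problem, for error $\alpha$ and privacy parameter $\epsilon$, is

$$\tilde\Theta\left(\frac{\min\{D,\gamma^{-2}\}}{\alpha\epsilon}\right),\qquad D=k+\frac{\eta}{\alpha\gamma^2}.$$

The upper bound holds with pure privacy and no public data. The lower bound holds with approximate privacy and unlimited public data.

Our main result is a polynomial-time learner, also without public data, that uses $\tilde O((D+k\sqrt D)/(\alpha\epsilon))$ examples under approximate privacy. For $k^2\le D\le\gamma^{-2}$, this is optimal up to logarithms. The same algorithm gives pure privacy at the cost of a factor $\sqrt D$. It runs a noisy rescaled perceptron on a random sketch of the data.

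## 1 Introduction

Differential Privacy (DP) often makes the sample complexity of learning grow with the dimension [4]. Low dimensional structure in the data offers a way around this cost. Hu et al. [14, Theorem 3] consider halfspaces in $\mathbb R^d$ with margin $\gamma$ and spectral tail $\sum_{i>k}\lambda_i\le\eta$. They apply Principal Component Analysis (PCA) to public data and then run private gradient descent in $k$ dimensions. For failure probability $\beta$, they state the bounds

$$n_{unl}=O\left(\frac{kd}{\beta\gamma^2}\right),\qquad n_{lab}=O\left(\frac{\sqrt k}{\alpha\epsilon(\gamma-\sqrt{\eta/\beta})}\right).\tag{1}$$

This leaves three questions. Is the public sample needed? Must an efficient learner pay the factor $1/\gamma$? What happens when $\eta\ge\beta\gamma^2$, where (1) gives no guarantee?

**Contributions** We answer these questions as follows.

- We give a polynomial-time learner with $n_{unl}=0$ (Theorem 1). When $\eta\le k\alpha\gamma^2$, it replaces $1/\gamma$ in (1) by $\min\{k,1/\gamma\}$. It also handles much larger tails, pure DP, and a small rate of margin violations.
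- We determine the sample complexity up to logarithms (Theorems 2 and 3). In the worst case over this family, public unlabelled data saves only logarithmic factors.
- Our lower bound shows that the dependence on $\eta$ in (1) needs a correction when $\alpha\ll\beta$ (Section 3.3).

## 2 Related work and Preliminaries

**Semi-private learning** Public unlabelled data makes every VC class privately learnable, although the generic algorithm is inefficient [2, 5]. Pinto et al. [20] developed the approach of [14] under different assumptions, namely an eigengap and a separator aligned with the top eigenvectors. Their public sample size is independent of $d$, and their labelled sample size still scales as $\sqrt k/\gamma$.

**Private learning with a margin** Nguyen et al. [19] use random projections to learn from $\tilde O(1/(\alpha\epsilon\gamma^2))$ examples; see also [3]. Their running time is polynomial for approximate DP and exponential for pure DP. Noisy gradient descent is known to adapt to low rank and spectral decay without public data [16, 21]. Applied to the hinge loss, these guarantees pay its Lipschitz constant $1/\gamma$.

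**Rescaled perceptrons** Rescaling gives a logarithmic dependence on the margin [9]. Rescaling by a weighted second-moment matrix appears in [7, 13], and our first potential function resembles the one for the online Newton step [12]. Private rescaled perceptrons were given in [10, 15, 22]. Ene et al. [10] violate $\tilde O(d^2/\epsilon)$ constraints, and the recent work [22] uses only $\tilde O(d^2)$ noisy updates. These results assume exact feasibility and depend polynomially on $d$.

Our sketching lemma adapts the head and tail decomposition used in randomised low rank approximation [11]. Obtaining pure DP by mixing with a uniform output is also a known device; see [17].

### 2.1 Preliminaries

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in Q]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in Q]+\delta$ for all events $Q$ and all datasets $S,S'$ that differ in one entry. The case $\delta=0$ is pure DP. Throughout, $\alpha,\beta,\gamma,\epsilon\in(0,1]$, $\delta\in[0,1)$ and $1\le k\le d$.

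**Definition 1** (Low dimensional distributions with a margin). *The family $\mathcal P_\nu(k,\eta,\gamma)$ consists of the distributions on $\{x\in\mathbb R^d:\|x\|\le1\}\times\{-1,1\}$ such that*

- *some unit vector $w^*$ satisfies $\mathbb P[y\langle w^*,x\rangle<\gamma]\le\nu$, and*
- *the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $\mathbb E[xx^\top]$ satisfy $\sum_{i>k}\lambda_i\le\eta$.*

The family in [14] is $\mathcal P_0(k,\eta,\gamma)$ restricted to the unit sphere.

**Definition 2** (Semi-private learner). *An $(\alpha,\beta,\epsilon,\delta)$-learner for a family receives $n=n_{lab}$ labelled and $n_{unl}$ unlabelled examples. It is $(\epsilon,\delta)$-DP in the labelled examples on all inputs. When the examples are drawn independently from a member of the family, its output has error at most $\alpha$ with probability at least $1-\beta$.*

The learner knows the parameters of the family. We write

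$$D=k+\frac{\eta}{\alpha\gamma^2},\qquad \ell=\left\lceil\log\frac{100n}{\beta\gamma}\right\rceil .$$

The notation $\tilde O$ hides powers of $\ell$ and, when $\delta>0$, of $\log(e/\delta)$. It hides no dependence on $d$. Running time counts real arithmetic operations and random draws.

## 3 Theoretical Results

We state the upper bounds for $D\le\gamma^{-2}$. For larger $D$, the bound of [19] applies, and Theorem 3 shows that it is optimal up to logarithms.

### 3.1 Learning in polynomial time

**Theorem 1.** *Suppose $D\le\gamma^{-2}$, and put*

$$\Gamma=\min\{k+\sqrt D,\ 1/\gamma\},\qquad \Lambda=\min\{\log(e/\delta),\ D\}.$$

*There is an absolute constant $C$ such that, if*

$$n\ge C\ell^5\,\frac{\Gamma\sqrt{D\Lambda}}{\alpha\epsilon}\qquad\text{and}\qquad \nu\le\frac{\alpha}{C\ell^2\Gamma},\tag{2}$$

*then $\mathcal P_\nu(k,\eta,\gamma)$ has an $(\alpha,\beta,\epsilon,\delta)$-learner with $n_{lab}=n$ and $n_{unl}=0$. The learner outputs a halfspace and runs in time $\mathrm{poly}(n,d)$.*

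In particular, it suffices to take

$$n=\tilde O\left(\frac{D+k\sqrt D}{\alpha\epsilon}\right)\ \text{ if }\delta>0,\qquad n=\tilde O\left(\frac{D^{3/2}+kD}{\alpha\epsilon}\right)\ \text{ if }\delta=0.$$

**Proof sketch** We map the data to $m=\tilde O(D)$ dimensions with a Gaussian matrix. This may destroy separability, but a short vector with small hinge loss survives.

Each round then releases the noisy mean and second moment of the normalised examples on which the current classifier has small margin. The mean updates the classifier, and the second moment shrinks the data. The normalising factor is never allowed below a floor $\rho\approx\gamma\Gamma$, which limits the harm from the hinge loss.

Examples shorter than $\rho$ have relative margin about $1/\Gamma$, so they give ordinary perceptron progress. Longer examples lie mostly near a subspace of dimension about $k$, so they shrink a volume of that dimension. Hence $\tilde O(\Gamma^2)$ rounds suffice, although the algorithm never estimates the subspace. Each round tolerates noise of constant norm, so the privacy cost is about $\Gamma\sqrt m$. The full proof is in Appendix B.

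### 3.2 The optimal sample complexity

**Theorem 2.** *There is an absolute constant $C$ such that, if $D\le\gamma^{-2}$, $n\ge C\ell^3D/(\alpha\epsilon)$ and $\nu\le\alpha/32$, then $\mathcal P_\nu(k,\eta,\gamma)$ has an $(\alpha,\beta,\epsilon,0)$-learner with $n_{lab}=n$ and $n_{unl}=0$. It outputs a halfspace in time $e^{\tilde O(D)}\mathrm{poly}(n,d)$.*

**Theorem 3.** *Let $k\ge2$, $\gamma\le1/3$, $\alpha,\beta\le1/8$ and $d\ge\min\{D,\gamma^{-2}\}+1$. Every $(\alpha,\beta,\epsilon,\delta)$-learner for $\mathcal P_0(k,\eta,\gamma)$ needs*

$$n_{lab}\ge\frac{\min\{D,\gamma^{-2}\}}{2048\,\alpha(\epsilon+\delta)}.$$

*This holds even if the data lie on the unit sphere, the learner knows their marginal distribution, and it may output any classifier.*

**Proof sketch** Theorem 2 applies the exponential mechanism to a grid in the sketched space. For Theorem 3, we spread mass $8\alpha$ over points with independent labels. Each point beyond the first $k-1$ uses only $O(\alpha\gamma^2)$ of the tail budget. The proofs are in Appendices B.4 and C.

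### 3.3 Comparison with existing works

**Comparison with public PCA [14]** If $\eta\le k\alpha\gamma^2$, then $D\le2k$, and Theorem 1 gives

$$n_{lab}=\tilde O\left(\frac{\sqrt k\,\min\{k,1/\gamma\}}{\alpha\epsilon}\right),\qquad n_{unl}=0.$$

When $\beta\le k\alpha$, this covers every tail allowed by (1).

For smaller $\alpha$, (1) does not hold as stated. Take $k=2$, $\epsilon=1$, $\beta=1/8$, $\eta=\gamma^2/32$ and $\alpha=\gamma^2$. Then (1) claims $O(\gamma^{-3})$ labelled examples, whereas Theorem 3 requires $\Omega(\gamma^{-4})$. The proof in [14] charges the probability that a test point loses its margin to $\beta$. That probability contributes to the error $\alpha$.

**Comparison with margin bounds [16, 19, 21]** The branch $\Gamma=1/\gamma$ of Theorem 1 uses no rescaling and is close to these works. The gain comes from the other branch. For example, fix $\alpha$ and $\epsilon$, and suppose $\lambda_i\le i^{-a}$ for a constant $a>1$. Choosing $k\approx\gamma^{-2/(a+1)}$ gives $\tilde O(\gamma^{-4/(a+1)})$ examples in polynomial time for $\delta>0$. This improves on both $\gamma^{-2}$ from [19] and $\gamma^{-a/(a-1)}$ from (1). For $a>3$, it is below every bound that contains a factor $1/\gamma$.

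**Comparison with private rescaling [10, 15, 22]** When $k=d$, our number of updates has the same order as in [22], and we claim no improvement in that case. The new point is that the dimension of the sketch and the number of updates are decoupled. Treating the sketch as a general $D$-dimensional instance would take $\tilde O(D^2)$ updates, even if it were separable. We need $\tilde O(k^2+D)$, which gives the optimal linear dependence on the tail.

## 4 Future work and Conclusion

For the family of [14], the optimal private sample complexity is attained without public data, up to logarithms. We attain it in polynomial time under approximate DP when $k^2\le D$. Otherwise our efficient bound exceeds the optimum by a factor of at most $1+k/\sqrt D$, and pure DP costs a further $\sqrt D$. We do not close these gaps. Our optimality statement is also a worst-case statement over the family, so public data may still help on particular distributions.

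## A Notations

The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The absolute constants $C_1$ and $C_2$ are chosen sufficiently large first, and $C$ afterwards. Set

$$m=\lceil C_1\ell^2D\rceil,\qquad \theta=\gamma/12,\qquad N=\alpha n/8.$$

Let $\Pi\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/m)$ entries. Write $z_j=y_jx_j$ and $g_j=\Pi z_j$. A *mistake* of $v\in\mathbb R^m$ is an index $j$ with $\langle v,g_j\rangle\le0$. Define the grid

$$\mathcal G=(\theta/m)\mathbb Z^m\cap[-22m,22m]^m.$$

Since $\Gamma\ge\sqrt D$ and $\Lambda\ge1$, the hypotheses of both upper bounds give $n\ge C\ell^3D/(\alpha\epsilon)$. Hence $m\le n$, $1/\epsilon\le n$ and $\log|\mathcal G|=O(\ell^3D)$.

We use three standard facts.

**Fact 1** (Gaussian matrices). Let $A$ be an $a\times b$ standard Gaussian matrix and let $s\ge0$. Then $\mathbb P[\|A\|>\sqrt a+\sqrt b+s]\le e^{-s^2/2}$. If $a\ge b$, then also $\mathbb P[\sigma_{\min}(A)<\sqrt a-\sqrt b-s]\le e^{-s^2/2}$ [8]. For fixed $u,w$ and $a\ge\ell$, Bernstein's inequality gives

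$$|\langle Au,Aw\rangle/a-\langle u,w\rangle|=O\big(\|u\|\|w\|\sqrt{\ell/a}\big)$$

with probability at least $1-e^{-\ell}$.

**Fact 2** (Gaussian composition [6]). Answer $T$ adaptive queries of Euclidean sensitivity $\Delta$ by adding $\mathcal N(0,\sigma^2I)$ noise, and put $\varrho=T\Delta^2/(2\sigma^2)$. The result is $(\varrho+2\sqrt{\varrho\log(1/\delta')},\delta')$-DP for every $\delta'\in(0,1)$.

**Fact 3** (Exponential mechanism [18]). One can choose among $K$ candidates with $(\epsilon',0)$-DP so that, with probability at least $1-e^{-\ell}$, the chosen candidate makes at most $2(\log K+\ell)/\epsilon'$ more mistakes than the best.

## B Proofs for the upper bounds

### B.1 The sketch

**Lemma 1.** *Draw the sample from a member of $\mathcal P_\nu(k,\eta,\gamma)$. With probability at least $1-\beta/4$, there are a vector $v^*$ with $\|v^*\|\le1$, a set $\mathcal O$ of at most $2\nu n+\ell$ indices, and a subspace $F\subseteq\mathbb R^m$ of dimension at most $k+\ell$ such that*

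1. *$\|g_j\|\le2$ for all $j$;*
2. *$\sum_{j\notin\mathcal O}b_j\le\theta N/1000$, where $b_j=(2\theta-\langle v^*,g_j\rangle)_+$;*
3. *$\sum_j\mathrm{dist}(g_j,F)^2\le32\ell N\gamma^2D$.*

*Proof.* If $Z$ is a sum of independent $[0,1]$-valued variables, then $\mathbb Ee^Z\le e^{(e-1)\mathbb EZ}$. Thus $\mathcal O=\{j:\langle w^*,z_j\rangle<\gamma\}$ has the stated size except with probability $e^{-\ell}$.

Let $E_0$ be the span of the top $k$ eigenvectors of $\mathbb E[xx^\top]$. Since $\mathbb E\,\mathrm{dist}(z_j,E_0)^2\le\eta\le\alpha\gamma^2D$, the sum

$$Z=\sum_j\min\left\{1,\frac{\mathrm{dist}(z_j,E_0)^2}{n\alpha\gamma^2D}\right\}$$

has mean at most 1. So $Z\le\ell$ except with probability $6e^{-\ell}$. Let $E$ be spanned by $E_0$ and those $z_j$ whose summand equals 1. Write $z=z'+z''$ with $z'\in E$ and $z''\perp E$, and likewise $w^*=w'+w''$. Then

$$k_1:=\dim E\le k+\ell,\qquad \sum_j\|z_j''\|^2\le\ell n\alpha\gamma^2D=8\ell N\gamma^2D.\tag{3}$$

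Condition on the sample. The restrictions $\Pi_1,\Pi_2$ of $\Pi$ to $E,E^\perp$ are independent. By Fact 1, $\sigma_{\min}(\Pi_1)\ge1/2$ except with probability $e^{-\ell}$. Condition on such a $\Pi_1$, and let $P$ project onto the orthogonal complement of its range. Define

$$a_1=\Pi_1(\Pi_1^\top\Pi_1)^{-1}w',\qquad a_2=\frac{m}{m-k_1}P\Pi_2w''.$$

These vectors are orthogonal, $\|a_1\|\le2$, and $\Pi_1^\top(a_1+a_2)=w'$. Therefore

$$e_j:=\langle a_1+a_2,g_j\rangle-\langle w^*,z_j\rangle=\langle a_1,\Pi_2z_j''\rangle+\left[\frac{m}{m-k_1}\langle P\Pi_2w'',P\Pi_2z_j''\rangle-\langle w'',z_j''\rangle\right].$$

The first term is a centred Gaussian with variance at most $4\|z_j''\|^2/m$. Fact 1 bounds the bracket, because $\sqrt m\,P\Pi_2$ is a standard Gaussian map into a space of dimension $m-k_1\ge m/2$. Except with probability $(4n+1)e^{-\ell}$, we thus have $\|a_2\|\le2$ and, for all $j$,

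$$e_j^2\le C_0\ell\|z_j''\|^2/m,\qquad \|\Pi z_j\|\le2,\qquad \|\Pi z_j''\|\le2\|z_j''\|,$$

where $C_0$ is an absolute constant independent of $C_1$. The total failure probability is at most $13ne^{-\ell}\le\beta/4$.

Item 1 now holds, and item 3 follows from (3) with $F=\Pi E$. Put $v^*=(a_1+a_2)/3$, so that $\|v^*\|\le1$. For $j\notin\mathcal O$,

$$b_j\le\tfrac13(|e_j|-\gamma/2)_+\le e_j^2/(6\gamma).$$

By (3), these terms sum to at most $16C_0\ell^2D\,\theta N/m$. This proves item 2 when $C_1\ge16000C_0$. ∎

### B.2 The rescaled perceptron

The procedure takes an integer $H\ge200$ and a switch $\kappa\in\{0,1/8\}$. Set

$$R=H^2,\qquad h=\frac1{5H},\qquad \rho=\frac{\theta H}{200}.$$

Then $25h^2R=1$ and $\theta/\rho=1000h\le1$. A *run* starts from $v_0=0$ and $B_0=I_m$, and does the following for $t=0,\dots,R-1$.

- Set $J_t=\{j:\langle v_t,g_j\rangle\le\theta\}$ and $p_j=B_tg_j/\max\{\|B_tg_j\|,\rho\}$.
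- Compute
$$\mu_t=\frac{\sum_{j\in J_t}p_j}{\max\{|J_t|,N\}},\qquad M_t=\frac{\sum_{j\in J_t}p_jp_j^\top}{\max\{|J_t|,N\}}.$$
- Add independent $\mathcal N(0,1/(9m))$ noise to every entry, obtaining $\tilde\mu_t$ and $\tilde M_t$.
- Set $v_{t+1}=v_t+hB_t^\top\tilde\mu_t$ and $B_{t+1}=X_t^{-1}B_t$, where $X_t=I+\kappa h\tilde M_t$.

The matrix $X_t$ is invertible almost surely.

**Lemma 2.** *Fix $g_1,\dots,g_n$, a vector $v^*$ with $\|v^*\|\le1$, and a set $\mathcal O$ satisfying items 1 and 2 of Lemma 1. Suppose that $|\mathcal O|\le hN/2$, that $m\ge2\log(40R)$, and that one of the following holds.*

*(A) $\kappa=0$ and $\rho\ge2$.*

*(B) $\kappa=1/8$, and some subspace $F$ of dimension $k'$ satisfies*

$$\sum_j\mathrm{dist}(g_j,F)^2\le N\rho^2/160,\qquad H\ge800k'\log(1+16/\theta^2).$$

*Then, with probability at least $1/2$, some $t<R$ has $|J_t|<N$ and $\|v_t\|\le21\sqrt m$.*

*Proof.* For the analysis, replace each noise vector or noise matrix by zero if its norm exceeds 1. By Fact 1, this changes the run with probability at most $2Re^{-m/2}\le1/20$. The modified noise has mean zero by symmetry, and $\|\tilde\mu_t\|,\|\tilde M_t\|\le2$. Write $\mathbb E_t$ for expectation conditional on the rounds before $t$.

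Put $u_t=B_t^{-\top}(v^*-v_t)$. Let $\tau$ be the first $t$ at which $|J_t|<N$, or $\|u_t\|>4$, or $t=R$. Call $j$ *short* in round $t$ if $\|B_tg_j\|\le\rho$, and *long* otherwise. For $t<\tau$, let $f_t$ be the fraction of $J_t$ that is short. We bound $\sum_{t<\tau}f_t$ and $\sum_{t<\tau}(1-f_t)$ using two potentials.

*Short examples.* Fix $t<\tau$. The update gives

$$u_{t+1}=X_t^\top(u_t-h\tilde\mu_t)=u_t+h(\kappa\tilde M_t^\top u_t-\tilde\mu_t)-\kappa h^2\tilde M_t^\top\tilde\mu_t.$$

The last two terms have norms at most $3h$ and $h^2/2$. With $s_j=\langle u_t,p_j\rangle$, it follows that

$$\mathbb E_t\|u_{t+1}\|^2\le\|u_t\|^2+\frac h{|J_t|}\sum_{j\in J_t}(2\kappa s_j^2-2s_j)+14h^2.\tag{4}$$

Since $|s_j|\le4$, each summand is at most $\psi(s_j)$, where $\psi(s)=|s|-2s$. The function $\psi$ is decreasing, and $\psi(a-b)\le-a+3b$ for $a,b\ge0$. For $j\in J_t\setminus\mathcal O$,

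$$s_j=\frac{\langle v^*-v_t,g_j\rangle}{\max\{\|B_tg_j\|,\rho\}}\ge\frac{\theta-b_j}{\max\{\|B_tg_j\|,\rho\}}\ge\frac\theta\rho\mathbb 1\{j\text{ short}\}-\frac{b_j}\rho.$$

Hence $\psi(s_j)\le-1000h\,\mathbb 1\{j\text{ short}\}+3b_j/\rho$. For $j\in J_t\cap\mathcal O$, we use $\psi(s_j)\le12\le-1000h\,\mathbb 1\{j\text{ short}\}+13$.

We have $|J_t|\ge N$, $\sum_{j\notin\mathcal O}b_j/\rho\le hN$ and $|\mathcal O|\le hN/2$. So (4) yields

$$\mathbb E_t\|u_{t+1}\|^2\le\|u_t\|^2+h^2(25-1000f_t).$$

Summing over $t<\tau$ and using $\|u_0\|\le1$ gives

$$\mathbb E\|u_\tau\|^2+\frac{40}R\,\mathbb E\sum_{t<\tau}f_t\le2.$$

Consequently,

$$\mathbb P[\|u_\tau\|>4]\le\frac18,\qquad \mathbb E\sum_{t<\tau}f_t\le\frac R{20}.\tag{5}$$

*Growth of the rescaling.* Consider case (B), and write $X_t=I+A$ with $\|A\|\le h/4$. The Neumann series gives

$$\|X_t^{-\top}X_t^{-1}-(I-A-A^\top)\|\le4\|A\|^2\le h^2/4.$$

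Thus, for every $t<R$,

$$\mathbb E_t[X_t^{-\top}X_t^{-1}]\preceq(1+h^2/4)I-(h/4)M_t.\tag{6}$$

As $M_t\succeq0$, the process $(1+h^2/4)^{-t}\|B_tx\|^2$ is a supermartingale for every fixed $x$. Also $(1+h^2/4)^R\le2$.

Let $g_j^\perp$ be the component of $g_j$ orthogonal to $F$, and put $V_t=\sum_j\|B_tg_j^\perp\|^2$. We obtain

$$\mathbb EV_t\le2V_0\quad(t\le R),\qquad \mathbb E\|B_\tau\|_F^2\le2m.\tag{7}$$

The second bound also holds in case (A), where $B_t=I$.

*Long examples.* In case (A) there are none. In case (B), let the columns of $U$ be an orthonormal basis of $F$, and define

$$Y_t=\frac4\rho B_tU,\qquad \Psi_t=\log\det(I+Y_t^\top Y_t),\qquad Q_t=Y_t(I+Y_t^\top Y_t)^{-1}Y_t^\top.$$

Then $\Psi_t\ge0$, $Q_t\succeq0$, $\mathrm{tr}\,Q_t\le k'$ and $I-Q_t=(I+Y_tY_t^\top)^{-1}$. Concavity of $\log\det$ gives

$$\Psi_{t+1}-\Psi_t\le\mathrm{tr}\big(Q_t(X_t^{-\top}X_t^{-1}-I)\big).$$

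By (6),

$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\frac h4\mathrm{tr}(Q_tM_t)+\frac{h^2k'}4.\tag{8}$$

To bound the trace, write $B_tg_j=(\rho/4)Y_tU^\top g_j+B_tg_j^\perp$. Both $(I-Q_t)^{1/2}$ and $(I-Q_t)^{1/2}Y_t$ have norm at most 1, and $\|g_j\|\le2$. Therefore

$$\|(I-Q_t)^{1/2}B_tg_j\|\le\rho/2+\|B_tg_j^\perp\|.$$

If $j$ is long, then $p_j$ is a unit vector and $\|B_tg_j\|>\rho$, so

$$p_j^\top Q_tp_j\ge\frac12-\frac{2\|B_tg_j^\perp\|^2}{\rho^2}.$$

Short examples contribute nonnegative terms. Hence, for $t<\tau$,

$$\mathrm{tr}(Q_tM_t)\ge\frac{1-f_t}2-\frac{2V_t}{N\rho^2}.$$

Substitute this in (8), sum over $t<\tau$, and use (7) and $\Psi_\tau\ge0$. This gives

$$\mathbb E\sum_{t<\tau}(1-f_t)\le R\left(\frac{40\Psi_0}H+\frac{8V_0}{N\rho^2}+\frac{2k'}{5H}\right)\le\frac{3R}{20}.\tag{9}$$

The last step uses (B), together with $\Psi_0=k'\log(1+16/\rho^2)$ and $\rho\ge\theta$.

*Conclusion.* By (5) and (9), $\mathbb E\tau\le R/5$, so $\mathbb P[\tau=R]\le1/5$. By (7), $\mathbb P[\|B_\tau\|_F>5\sqrt m]\le2/25$. Since

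$$\tfrac1{20}+\tfrac15+\tfrac18+\tfrac2{25}<\tfrac12,$$

with probability at least $1/2$ no noise was modified, $\tau<R$, $\|u_\tau\|\le4$ and $\|B_\tau\|_F\le5\sqrt m$. On this event $|J_\tau|<N$, and $\|v_\tau\|=\|v^*-B_\tau^\top u_\tau\|\le21\sqrt m$. ∎

### B.3 Proof of Theorem 1

Set $H=\lceil C_2\ell^2\Gamma\rceil$, which is at most $n$ by (2). Take $\kappa=0$ if $\Gamma=1/\gamma$, and $\kappa=1/8$ otherwise. The learner is as follows.

**Step 1** Draw $\Pi$ and compute $g_1,\dots,g_n$.

**Step 2** Perform $2\ell$ independent runs. Round every iterate $v_t$ with $t<R$ to a nearest point of $\mathcal G$.

**Step 3** Choose $v$ among these $2\ell R$ candidates using Fact 3 with $\epsilon'=\epsilon/2$.

**Step 4** With probability $\beta/4$, replace $v$ by a uniform element of $\mathcal G$. Output $x\mapsto\mathrm{sign}\langle\Pi^\top v,x\rangle$.

This takes $O(ndm+\ell Rnm^2)$ operations.

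*Privacy.* Fix $\Pi$. The earlier noisy outputs determine $v_t$ and $B_t$, and each pair $(p_j,p_jp_j^\top)$ has Euclidean norm at most $\sqrt2$. Replacing one example replaces, adds or removes at most one term in the sums defining $(\mu_t,M_t)$.

A replacement changes $(\mu_t,M_t)$ by at most $2\sqrt2/N$. An addition or removal changes it by at most $\sqrt2/N$ through the numerator and $\sqrt2/N$ through the denominator. The sensitivity is therefore at most $3/N$, and Fact 2 applies to Step 2 with

$$\varrho=\frac{81\ell Rm}{N^2}=O\left(\frac{\ell^7\Gamma^2D}{\alpha^2n^2}\right).$$

Put $\delta_0=\epsilon\beta/(4|\mathcal G|)$ and $\delta'=\max\{\delta,\delta_0\}$. Then $\log(e/\delta')=O(\ell^3\Lambda)$, so (2) gives $\varrho\le\epsilon^2/(25\log(e/\delta'))$. Step 2 is thus $(\epsilon/2,\delta')$-DP, and Steps 2 and 3 together are $(\epsilon,\delta')$-DP. This proves privacy when $\delta\ge\delta_0$.

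Suppose $\delta<\delta_0$. Let $\pi,\pi'$ be the laws of the output of Step 3 on neighbouring datasets. For every $v\in\mathcal G$, we have $\pi(v)\le e^\epsilon\pi'(v)+\delta_0$. Since $1+\epsilon\le e^\epsilon$,

$$\left(1-\frac\beta4\right)\pi(v)+\frac\beta{4|\mathcal G|}\le e^\epsilon\left[\left(1-\frac\beta4\right)\pi'(v)+\frac\beta{4|\mathcal G|}\right].$$

So the output of Step 4 is $(\epsilon,0)$-DP.

*Accuracy.* Assume the event of Lemma 1. We check the hypotheses of Lemma 2.

- By (2), $|\mathcal O|\le2\nu n+\ell\le\alpha n/(80H)=hN/2$.
- Since $R\le n^2$, we have $2\log(40R)\le4\ell\le m$.
- If $\Gamma=1/\gamma$, then $\rho=\gamma H/2400\ge2$, so (A) holds.
- Otherwise $H\ge C_2\ell^2(k+\sqrt D)$. The term $\sqrt D$ gives $\rho^2/160\ge32\ell\gamma^2D$. The term $k$ gives $H\ge800(k+\ell)\log(1+16/\theta^2)$, because this logarithm is at most $2\ell$. With item 3 of Lemma 1, these give (B).

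Except with probability $4^{-\ell}$, some run therefore has an iterate with $|J_t|<N$ and $\|v_t\|\le21\sqrt m$. Rounding moves this iterate by at most $\theta/2$, and so changes each $\langle v_t,g_j\rangle$ by at most $\theta$. The rounded iterate makes fewer than $N$ mistakes. By Fact 3, the candidate chosen in Step 3 makes at most $N+O(\ell/\epsilon)\le\alpha n/4$ mistakes, except with probability $e^{-\ell}$.

Finally, $\Pi$ is independent of the sample. Fix $\Pi$ and a vector $v\in\mathcal G$ with $\mathbb P[y\langle v,\Pi x\rangle\le0]>\alpha$. By the Chernoff bound, $v$ makes at most $\alpha n/2$ mistakes with probability at most $e^{-\alpha n/8}$. The probability that this happens for any such $v$ is at most

$$|\mathcal G|e^{-\alpha n/8}\le\beta/4.\tag{10}$$

Including Lemma 1 and Step 4, the total failure probability is at most $3\beta/4+2e^{-\ell}\le\beta$. ∎

### B.4 Proof of Theorem 2

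Draw $\Pi$, choose $v$ from all of $\mathcal G$ using Fact 3 with $\epsilon'=\epsilon$, and output the halfspace with normal $\Pi^\top v$. This is $(\epsilon,0)$-DP and has the stated running time.

On the event of Lemma 1, at most $N/1000$ indices outside $\mathcal O$ satisfy $\langle v^*,g_j\rangle\le\theta$. The grid point nearest to $v^*$ thus makes at most $N/1000+2\nu n+\ell\le N$ mistakes. Except with probability $e^{-\ell}$, the chosen $v$ makes at most $N+O(\ell^3D/\epsilon)\le\alpha n/4$ mistakes. The bound (10) completes the proof. ∎

## C Proof of the lower bound

We prove Theorem 3 by the usual coupling form of Assouad's argument; see [1]. Let

$$q=\left\lfloor\min\left\{k-1+\frac\eta{64\alpha\gamma^2},\ \frac1{8\gamma^2}\right\}\right\rfloor,\qquad r=\gamma\sqrt{8q}\le1.$$

Then $1\le q\le d-1$ and $q\ge\min\{D,\gamma^{-2}\}/128$. Take orthonormal vectors $e_0,\dots,e_q$. For $s\in\{-1,1\}^q$, let $P_s$ put mass $1-8\alpha$ on $(e_0,1)$ and mass $8\alpha/q$ on each pair $(\xi_i,s_i)$, where

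$$\xi_i=\sqrt{1-r^2}\,e_0+re_i,\qquad i=1,\dots,q.$$

All these points are unit vectors. Their marginal distribution does not depend on $s$, so unlabelled data carries no information about $s$.

We first check that $P_s\in\mathcal P_0(k,\eta,\gamma)$. The vector $w=\gamma e_0+(2\gamma/r)\sum_is_ie_i$ has $\|w\|^2=\gamma^2+1/2\le1$. It satisfies $\langle w,e_0\rangle=\gamma$ and $s_i\langle w,\xi_i\rangle\ge\gamma$, and normalising it only increases the margin. The spectral tail is at most the mean squared distance to the span of $e_0,\dots,e_{\min\{k-1,q\}}$, which equals

$$(q-k+1)_+\cdot\frac{8\alpha}q\,r^2=64\alpha\gamma^2(q-k+1)_+\le\eta.$$

Now draw $s$ uniformly. A classifier with error at most $\alpha$ mislabels at most $q/8$ of the points $\xi_i$. Since $\beta\le1/8$, the learner mislabels an expected fraction at most $1/4$ of them.

On the other hand, the outputs of an $(\epsilon,\delta)$-DP algorithm on neighbouring datasets have total variation distance at most $1-e^{-\epsilon}+\delta\le\epsilon+\delta$. Couple the samples for $s$ and for $s$ with its $i$th sign flipped by using the same features. They differ in $8\alpha n/q$ entries in expectation. The two output laws are therefore within total variation distance $8\alpha n(\epsilon+\delta)/q$, and the learner mislabels $\xi_i$ with probability at least

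$$\frac12\left(1-\frac{8\alpha n(\epsilon+\delta)}q\right).$$

Averaging over $i$ and comparing with $1/4$ gives $n\ge q/(16\alpha(\epsilon+\delta))$, which proves the theorem. ∎
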